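# Estimating variances of spherically symmetric distributions: the exact order of distribution-free improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best affine equivariant estimator (BAEE) of a variance can be improved by a factor that depends on the estimated mean, and known factors work for all normal scale mixtures. We ask how much improvement remains when one factor must work for every spherically symmetric distribution under which the BAEE has finite risk. The squared error and entropy losses are considered. Let $p$ be the dimension of the mean and $m$ the residual degrees of freedom. We give an explicit factor that strictly reduces the risk for all $p,m\ge1$. We then find the order of the largest gain that any such factor can give at the normal distribution, where the gain is averaged over a $N(0,\sigma^2I)$ mean and must hold for every $\sigma$. For fixed $p$ and $m\to\infty$, this order is $m^{p/2-4}$ for $p\le3$, $m^{-2}/\ln m$ for $p=4$, and $m^{-2}$ for $p\ge5$. For normal scale mixtures it is $m^{-2}$ in every dimension. Further, some power prior on the mean gives a generalized Bayes estimator that dominates the BAEE, for all these spherical densities and all $m\ge3$, if and only if $p\ge5$. Finally, for two samples with ordered variances and jointly spherical errors, we improve the order restricted estimators of both variances.

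## 1 Introduction

An experimenter who estimates a variance often has more information than the residual sum of squares. The treatment effects may be small, so that their estimates consist mostly of noise. A second instrument may be known to be less precise than the first. Stein (1964) showed that information of the first kind improves the BAEE of a normal variance. His result was developed by Brown (1968), Brewster and Zidek (1974), Strawderman (1974), Kubokawa (1994) and, recently, Maruyama (2026). For information of the second kind, see Kushary and Cohen (1989) and van Eeden (2006).

Petropoulos and Kourouklis (2005) carried Stein's improvement over to scale mixtures, and Kourouklis (2026) treated general convex losses. Bajpai and Patra (2026) studied two normal scale mixtures with a common mixing variable and ordered variances. Their estimators multiply the BAEE by a factor that does not involve the mixing distribution.

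This suggests that spherical symmetry alone may be enough. For estimating a mean it is, as Cellier, Fourdrinier and Robert (1989) showed for shrinkage estimators and Fourdrinier and Strawderman (2010) for generalized Bayes estimators. For the variance, Maruyama and Strawderman (2013) found generalized Bayes estimators that do not depend on the spherical density. They proved that some of them dominate the BAEE for all normal scale mixtures, and left open how much further such robustness extends. In this article we determine the order of the improvement that spherical symmetry alone permits.

We observe $X_i\in\mathbb R^{p_i}$ and residual vectors $U_i\in\mathbb R^{m_i}$, with $S_i=\|U_i\|^2$, such that
$$\Big(\frac{X_1-\theta_1}{\sigma_1},\frac{U_1}{\sigma_1},\frac{X_2-\theta_2}{\sigma_2},\frac{U_2}{\sigma_2}\Big)\ \text{ is spherically symmetric},\qquad\sigma_1\le\sigma_2.\tag{1.1}$$
In the model of Bajpai and Patra this vector is $N(0,I/\tau)$ given a mixing variable $\tau$. Each sample in (1.1) has the form
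$$(X-\theta,\,U)=\sigma R\,\xi,\qquad X\in\mathbb R^p,\quad U\in\mathbb R^m,\quad S=\|U\|^2,\tag{1.2}$$
where $\xi$ is uniform on the unit sphere and $R>0$ is independent of $\xi$. The losses are

- squared error loss: $L_1(\delta,\sigma^2)=(\delta/\sigma^2-1)^2$;
- entropy loss: $L_2(\delta,\sigma^2)=\delta/\sigma^2-\ln(\delta/\sigma^2)-1$.

Let $\varepsilon$ be one coordinate of $R\xi$. By a *spherical law* we always mean one under which multiples of $S$ have finite risk. This requires $E\varepsilon^4<\infty$ under $L_1$, and $E\varepsilon^2+E|\ln\varepsilon^2|<\infty$ under $L_2$. Since $ES=m\sigma^2E\varepsilon^2$ and $ES^2=m(m+2)\sigma^4E\varepsilon^4/3$, we have the following.

**Lemma 1.1.** *The BAEE of $\sigma^2$ is $\delta_0=\gamma S/k$, where*

*(i) $k=m+2$ and $\gamma=3E\varepsilon^2/E\varepsilon^4$ under $L_1$;*

*(ii) $k=m$ and $\gamma=1/E\varepsilon^2$ under $L_2$.*

We call a measurable factor $\phi(X,U)>0$ *distribution-free* if, for every spherical law, the risk of $\phi\delta_0$ is nowhere larger than that of $\delta_0$. The law then enters the estimator only through $\gamma$. Under $L_2$ it does not enter at all if $\sigma^2$ denotes the error variance, for then $\gamma=1$.

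Let $RD(\theta,\sigma)$ be the risk of $\delta_0$ minus that of $\phi\delta_0$. Stein's improvement occurs when $\|\theta\|$ is of the order of $\sigma$. We therefore measure the gain by
$$G(\phi)=\inf_{\sigma>0}\int RD(\theta,\sigma)\,N_p(d\theta;0,\sigma^2I),\qquad RD\text{ computed for normal errors}.\tag{1.3}$$
Our main result, Theorem 3.1, says that for fixed $p$ and $m\to\infty$ the largest gain of a distribution-free factor has the exact order $r_p(m)$ given below.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|---|
| all spherical laws: $r_p(m)$ | $m^{-7/2}$ | $m^{-3}$ | $m^{-5/2}$ | $m^{-2}/\ln m$ | $m^{-2}$ |
| normal scale mixtures only | $m^{-2}$ | $m^{-2}$ | $m^{-2}$ | $m^{-2}$ | $m^{-2}$ |

The dimension five has an informal explanation. When $R$ is constant, $S=\sigma^2R^2-\|X-\theta\|^2$, so correcting $S$ amounts to estimating the loss $\|X-\theta\|^2$. Johnstone (1988) found that the unbiased estimator of this loss becomes inadmissible at $p=5$ in the normal model. Fourdrinier and Wells (1995) extended his improvement to spherical laws with a residual vector.

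Section 2 gives distribution-free improvements in all dimensions, and Section 3 proves the main result. Generalized Bayes estimators are studied in Section 4. Sections 5 and 6 treat the ordered variances, and Section 7 contains applications.

## 2 Estimation of $\sigma^2$

We work in model (1.2) and treat the two losses together. Put
$$\alpha=p/2,\qquad\beta=k/2,\qquad N=\alpha+\beta,\qquad y=X/\sqrt S,\qquad W=\|y\|^2 .$$
Write the factor as $\phi=\Psi'(f)$, where
$$\Psi(x)=x-x^2/2,\ \ \phi=1-f\ \text{ under }L_1;\qquad\Psi(x)=1-e^{-x},\ \ \phi=e^{-f}\ \text{ under }L_2 .$$
In both cases $\Psi(x)\le x$ for all $x$, and $\Psi(x)\ge x-x^2/2$ for $x\ge0$. With $D=\delta_0/\sigma^2$, the loss of $\delta_0$ minus that of $\phi\delta_0$ is
$$2\{D^2\Psi(f)-Df\}\ \text{ under }L_1,\qquad D\Psi(f)-f\ \text{ under }L_2.\tag{2.1}$$

Let $z$ consist of the first $p$ coordinates of $\xi$, and put $B=1-\|z\|^2$ and $t=\theta/(\sigma R)$. Then $y=(t+z)/\sqrt B$, and $D$ is proportional to $R^2B$. Let $E_j$ denote expectation, for fixed $t$, when $z$ has density proportional to $B^{j/2-1}$ on the unit ball. The true law of $z$ has $j=m$, and
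$$E_j[Bh]=\frac j{p+j}\,E_{j+2}h .$$

We have $ED^2=ED$ under $L_1$ and $ED=1$ under $L_2$. Hence, if $f$ is a function of $y$,
$$RD=C_0\{E''E_{k+2}\Psi(f)-E'E_kf\}.\tag{2.2}$$
Under $L_1$, $C_0=2ED$ and $E'$ refers to the law of $R$ tilted by $R^2$. Under $L_2$, $C_0=1$ and $E'$ refers to the law of $R$. In both cases $E''$ is $E'$ tilted by $R^2$. For constant $R$ we get $RD=C_0\Delta_f(t)$, where
$$\Delta_f(t)=E_{k+2}\Psi(f)-E_kf .$$
Thus $\Delta_f\ge0$ is necessary for $\phi$ to be distribution-free. For monotone factors it is also sufficient.

**Lemma 2.1.** *If $f$ is a bounded nonincreasing function of $W$ and $\Psi'(f)>0$, then $RD\ge C_0E'\Delta_f(t)$ for every spherical law.*

**Proof.** With $s=1/(1+w)$, the event $W\le w$ is
$$\|z+st\|^2\le(1-s)(1-s\|t\|^2).$$
As $\|t\|$ grows, this ball shrinks and its centre moves away from the origin. The density of $z$ under $E_{k+2}$ is radially nonincreasing. By the theorem of Anderson (1955), the probability of the event is therefore nonincreasing in $\|t\|$.

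Since $\Psi(f(w))$ is nonincreasing in $w$, it follows that $E_{k+2}\Psi(f)$ is nondecreasing in $R$. The covariance inequality gives $E''E_{k+2}\Psi(f)\ge E'E_{k+2}\Psi(f)$. ∎

The last step is the one that Maruyama and Strawderman (2013) use for normal mixtures.

### 2.1 A class of improved estimators

Suppose that $h(z)$ is continuously differentiable in the open unit ball, and that $h$ and $Bz\cdot\nabla h$ are bounded. Integrating $\operatorname{div}(B^\beta hz)$ over the ball gives
$$k(E_{k+2}h-E_kh)=-E_k[B\,z\cdot\nabla h].\tag{2.3}$$
We bound the right side in two ways. The first works in every dimension. From now on,
$$v(w)=(1+w)^{-1/8},\qquad\rho=\frac p{64k(p+k)} .$$

**Lemma 2.2.** *For all $p,k\ge1$ and all $t$, $E_{k+2}v(W)\ge(1+\rho)E_kv(W)$.*

**Proof.** By continuity we may assume $\|t\|\ne1$. Then $Q=1+\|t\|^2+2t\cdot z$ is bounded away from zero, and $h=v(W)=(B/Q)^{1/8}$. Define
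$$\mathcal Lg=B\Big\{\sum_{i,j}(\delta_{ij}-z_iz_j)\partial_{ij}g-2z\cdot\nabla g\Big\},\qquad\Gamma(g)=B\{\|\nabla g\|^2-(z\cdot\nabla g)^2\}.$$
These are the Laplacian and the squared gradient in the Klein model of hyperbolic space. We have
$$\operatorname{div}\{B^\beta(I-zz^T)\nabla h\}=B^{\beta-1}\{\mathcal Lh-(p+k-1)B\,z\cdot\nabla h\},$$
and the radial component of this field vanishes at the boundary. So (2.3) gives
$$k(p+k-1)(E_{k+2}h-E_kh)=-E_k\mathcal Lh.\tag{2.4}$$

Put $g_0=-\frac12\ln B$ and $g_1=\ln Q-\frac12\ln B$, so that $h=e^{-(g_0+g_1)/8}$. Differentiation gives
$$\Gamma(g_0)=1-B,\qquad\Gamma(g_1)=1-B(1-\|t\|^2)^2/Q^2\le1,\qquad\mathcal Lg_i=p-\Gamma(g_i).$$
Since $\mathcal Le^g=e^g\{\mathcal Lg+\Gamma(g)\}$ and $\Gamma(g_0+g_1)\le2\Gamma(g_0)+2\Gamma(g_1)$,
$$-\frac{\mathcal Lh}h\ge\frac p4-\frac5{32}\{\Gamma(g_0)+\Gamma(g_1)\}\ge\frac p4-\frac5{16}+\frac{5B}{32}.$$
For $p\ge2$ this is at least $p/64$, and (2.4) proves the claim.

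For $p=1$ we have $E_k[Bh]\ge\frac12E_{k+2}h$. The right side of (2.4) is then at least $\frac1{64}E_kh+\frac5{64}(E_{k+2}h-E_kh)$, and the claim follows again. ∎

The second bound is a variant of the integration by parts used in loss estimation by Fourdrinier and Wells (1995). Let $\mathcal Df=wf''+\alpha f'$. This is one quarter of the Laplacian of $f(\|y\|^2)$.

**Lemma 2.3.** *Let $f\in C^2[0,\infty)$ be nonincreasing, with $f$, $(1+w)f'$ and $wf''$ bounded. Suppose that $-\mathcal Df\ge u-Cv$, where $C\ge0$, $u\ge0$, and $w^ju(w)$ is nondecreasing for some $j\ge0$. Then*
$$E_{k+2}f-E_kf\ge\frac1N\,E_{k+2}\Big[\frac{u(W)}{\beta+j}-\frac{Cv(W)}\beta\Big].$$

**Proof.** Put $J(w)=-\int_0^1x^{\beta-1}(\mathcal Df)(w/x)\,dx$. The assumptions give $J\ge u/(\beta+j)-Cv/\beta$. Consider the field
$$(t+z)\int_0^Br^{\beta-1}f'(\|t+z\|^2/r)\,dr .$$
It is locally Lipschitz in the open ball and vanishes at the boundary. Its divergence is
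$$-2B^\beta J(W)-2B^{\beta-1}z\cdot(t+z)f'(W).$$
Hence $E_k[z\cdot(t+z)f'(W)]=-E_k[BJ(W)]$. Also $Bz\cdot\nabla W=2z\cdot(t+z)+2\|z\|^2W$. Substituting in (2.3), we obtain
$$E_{k+2}f-E_kf=\frac1NE_{k+2}J(W)-\frac1\beta E_k\big[\|z\|^2Wf'(W)\big]\ge\frac1NE_{k+2}J(W).\qquad∎$$

**Theorem 2.4.** *Let $f$ be one of the following functions:*

*(i) for any $p,m\ge1$: $f(w)=a(1+w)^{-1/8}$ with $0<a\le\dfrac p{64k(p+k)}$;*

*(ii) for $p\ge5$ and $m\ge1$: $f(w)=\dfrac a{w+a'}$ with $0<a<\dfrac{4(p-4)}{(k+4)(p+k)}$ and $a'>a$.*

*Then $\{1-f(W)\}\delta_0$ under $L_1$, and $e^{-f(W)}\delta_0$ under $L_2$, have strictly smaller risk than $\delta_0$ for every spherical law and every $(\theta,\sigma)$.*

**Proof.** By Lemma 2.1 it is enough to show that $\Delta_f>0$. In case (i), $\Psi(f)\ge(1-a/2)f$ and $a\le\rho<1$. So Lemma 2.2 gives
$$\Delta_f\ge\{(1-a/2)(1+\rho)-1\}E_kf>0 .$$
In case (ii), $-\mathcal Df\ge(\alpha-2)f^2/a$. Lemma 2.3 with $j=2$ and $C=0$ gives
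$$\Delta_f\ge\Big\{\frac{\alpha-2}{aN(\beta+2)}-\frac12\Big\}E_{k+2}f^2>0.\qquad∎$$

The factor in (i) is of the type introduced by Strawderman (1974). The one in (ii) is modelled on Johnstone's correction to the loss estimator.

## 3 The largest distribution-free improvement

**Theorem 3.1.** *Fix $p\ge1$ and either loss. Let $G^*$ be the supremum of $G(\phi)$ over all distribution-free factors $\phi(X,U)$. There are positive constants $c_1,c_2$, depending only on $p$, such that for all large $m$,*
$$c_1r_p(m)\le G^*\le c_2r_p(m),\qquad r_p(m)=\begin{cases}m^{p/2-4},&p\le3,\\ m^{-2}/\ln m,&p=4,\\ m^{-2},&p\ge5.\end{cases}$$
*If the factor need only be nowhere worse than the BAEE for normal scale mixtures, the supremum has exact order $m^{-2}$ for every $p$.*

The theorem assumes neither equivariance nor monotonicity of $\phi$. In this section $m$ is large, and $c,C$ are positive constants that depend only on $p$ and may change from line to line.

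Let $q_j(y)\propto(1+\|y\|^2/2)^{-(p+j)/2}$ be the density of $\sqrt2Z/\chi_j$, where $Z\sim N_p(0,I)$ and $\chi_j$ are independent. Then
$$q_k/q_{k+2}=(\beta/N)(1+W/2).\tag{3.1}$$
For normal errors, $R^2$ is $\chi^2_{p+k}$ under $E'$ and $\chi^2_{p+k+2}$ under $E''$. So when $f$ is a function of $y$, (2.2) gives
$$G(\phi)=C_0G_0(f),\qquad G_0(f)=\int\{\Psi(f)q_{k+2}-fq_k\}\,dy,\qquad\tfrac23\le C_0\le2.\tag{3.2}$$

### 3.1 Estimators that attain the order

With $\eta=1/\ln m$, define $g$ and $u$ on $(0,\infty)$ as follows.

| | $g(w)$ | $u(w)$ |
|---|---|---|
| $p\le3$ | $\int_w^\infty s^{-\alpha}(1+\sqrt s)e^{-s}\,ds$ | $\frac14w^{1/2-\alpha}(1+w)^{-1}$ |
| $p=4$ | $\eta w^{\eta-1}$ | $\eta^2(1-\eta)w^{\eta-2}$ |
| $p\ge5$ | $w^{-1}$ | $(\alpha-2)w^{-2}$ |

In each case $g$ is decreasing and convex, $u$ is decreasing, and $w^2u$ is nondecreasing. Moreover,
$$-\mathcal Dg\ge u-Cv,\qquad g^2\le C(u+v).\tag{3.3}$$
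For $p\ge4$ this holds because $-\mathcal Dg=u$, while $g^2\le Cu$ on $(0,1]$ and $g^2\le Cv$ on $[1,\infty)$. For $p\le3$,
$$-\mathcal Dg=w^{1/2-\alpha}\big(\tfrac12-\sqrt w-w\big)e^{-w}.$$
Near zero this exceeds $u$. Also, near zero $g^2$ has order $1$, $\ln^2w$ and $1/w$ for $p=1,2,3$, so $g^2\le Cu$. Away from zero, $|\mathcal Dg|$, $u$ and $g^2$ are all at most $Cv$. This proves (3.3).

Put $g_m(w)=g(w+1/m)$ and $u_m(w)=u(w+1/m)$. As $g$ is convex, (3.3) also holds for $g_m$ and $u_m$. The function $w^2u_m$ is nondecreasing. Lemmas 2.3 and 2.2 give
$$(E_{k+2}-E_k)g_m\ge m^{-2}E_{k+2}(cu_m-Cv),\qquad(E_{k+2}-E_k)v\ge cm^{-2}E_{k+2}v .$$
Now take
$$f=a\,m^{-2}(g_m+Kv).$$
If $K=K(p)$ is large enough, then
$$(E_{k+2}-E_k)f\ge ca\,m^{-4}E_{k+2}(u_m+v),\qquad f^2\le Ca^2m^{-4}(u_m+v).$$
So $\Delta_f\ge0$ and $f<1$ for small $a=a(p)>0$. By Lemma 2.1 the factor is distribution-free.

To find its gain, use the identity $E[(\chi^2_k-k)h(\chi^2_k)]=2E[\chi_k^2h'(\chi^2_k)]$ in (3.2). This gives
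$$G_0(f)\ge\frac1\beta\int W|f'(W)|\,q_k\,dy-\frac12f(0)^2 .$$
Under $q_k$, the variable $mW$ converges in law to $2\chi^2_p$. Restricting to $1\le mW\le2$ shows that the first term is at least $ca\,m^{-4}|g'(3/m)|\ge ca\,r_p(m)$. The second term is at most $Ca^2m^{-4}\{g(1/m)^2+1\}\le Ca^2r_p(m)$. Taking $a$ small proves the lower bound.

### 3.2 A bound for all estimators

We first reduce to equivariant estimators by a Hunt–Stein argument.

**Lemma 3.2.** *Let $\phi(X,U)\delta_0$ have bounded risk for normal errors. There is a function $\bar f(y)$ with the following property. For every spherical law and every distribution of $\theta/\sigma$, the average risk of $\Psi'(\bar f)\delta_0$ is at most the supremum over $\sigma$ of the average risk of $\phi\delta_0$.*

**Proof.** Write $\phi=\Psi'(f)$. The loss is a function $\Lambda(D,f)\ge0$ that is convex in $f$. Let $w_n(s)=e^{-|s|/n}/(2n)$, let $o$ be uniform on the unit sphere of $\mathbb R^m$, and set
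$$f_n(y)=E_o\int f(e^sy,e^so)\,w_n(s)\,ds .$$
Generate $(\theta,X,U)$ with $\sigma=1$, and let $M$ be the supremum in the statement. Average the risk over $\sigma=e^s$ with weight $w_n(s)$. The direction of $U$ is independent of $(y,D)$, and $w_n(s-x)\ge e^{-|x|/n}w_n(s)$. Therefore
$$M\ge E\Big[e^{-|\ln\|U\||/n}\,E_o\!\int\Lambda\big(D,f(e^sy,e^so)\big)w_n(s)\,ds\Big].\tag{3.4}$$

First take normal errors and $\theta=0$. On $1\le\|U\|\le2$, the function $\Lambda(D,x)$ grows at least linearly in $|x|$. So (3.4) shows that the $f_n$ are well defined and bounded in $L^1$ of a finite measure equivalent to Lebesgue measure. By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $\bar f$.

Now take any spherical law. The law of $y$ is absolutely continuous, since the map $z\mapsto y$ has Jacobian $B^{-\alpha-1}(1+t\cdot z)$. By (3.4) and Jensen's inequality,
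$$E\big[e^{-|\ln\|U\||/n_0}\Lambda(D,f_n(y))\big]\le M\qquad\text{for }n\ge n_0 .$$
Convexity and Fatou's lemma give the same bound for $\bar f$. Finally let $n_0\to\infty$. ∎

For the upper bound we may thus assume that $f$ is a function of $y$ with bounded risk and $\Delta_f\ge0$. Bounded risk makes $E_k|f|$ and $E_{k+2}|\Psi(f)|$ bounded in $t$, so the integrals below converge absolutely.

Put $\zeta=z/\sqrt B$. Then $B=(1+\|\zeta\|^2)^{-1}$ and $t=\sqrt B(y-\zeta)$. Under $E_k$ the density of $\zeta$ is $d_kB^N$, where $d_k$ is a normalizing constant. Give $t$ an integrable weight $\pi(\lambda)$, where $\lambda=\|t\|^2=B\|y-\zeta\|^2$. The resulting densities of $y$ under $E_k$ and $E_{k+2}$ are
$$A_\pi(y)=d_k\int B^{N+\alpha}\pi(\lambda)\,d\zeta,\qquad A^+_\pi(y)=\frac N\beta\,d_k\int B^{N+\alpha+1}\pi(\lambda)\,d\zeta .$$
Thus
$$\int\Delta_f\,\pi\,dt=\int\{\Psi(f)A_\pi^+-fA_\pi\}\,dy.\tag{3.5}$$

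Let $\pi_1(\lambda)\propto(1+\lambda)^{-N-\alpha-1}$ be the density of $Z/\chi_{p+k+2}$. It satisfies $\pi_1(0)\le Cm^\alpha$. The following identity connects the gain for normal errors with the risk for constant $R$.

**Lemma 3.3.** *Put $\mu=\beta/(2N)<1/2$ and $I(f)=\int\{f-\Psi(f)\}q_{k+2}\,dy\ge0$. Then*
$$A^+_{\pi_1}=q_{k+2},\qquad A_{\pi_1}=(1-\mu)q_k+\mu q_{k+2},$$
*and hence*
$$\int\Delta_f\,\pi_1\,dt=(1-\mu)G_0(f)-\mu I(f).\tag{3.6}$$

**Proof.** With $x=W/2$, the integrand of $A^+_{\pi_1}$ is proportional to
$$(1+\|\zeta\|^2+\|y-\zeta\|^2)^{-N-\alpha-1}=(1+x+2\|\zeta-y/2\|^2)^{-N-\alpha-1}.$$
Its integral over $\zeta$ is proportional to $(1+x)^{-N-1}$, so $A^+_{\pi_1}=q_{k+2}$. After normalization it is a multivariate $t$ density in $\zeta$, under which
$$E[B^{-1}]=1+\frac x2+\frac{\alpha(1+x)}{2N}=\frac12+(1-\mu)(1+x).$$
Now use $A_{\pi_1}=(\beta/N)\,q_{k+2}\,E[B^{-1}]$, together with (3.1) and (3.5). ∎

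The next step is a quantitative form of the method of Blyth (1951).

**Lemma 3.4.** *Let $\pi>0$ be smooth and integrable, with $\pi\ge\omega\pi_1$ for some $\omega>0$. Put $\tilde\pi=\pi+(1+\lambda)(|\pi'|+\lambda|\pi''|)$. If $\Delta_f\ge0$, then*
$$G_0(f)\le\frac C{\omega m^4}\int\frac{\tilde\pi^2}\pi\,dt .$$

**Proof.** For both losses, maximizing over $x$ shows that
$$b\Psi(x)-ax\le(a-b)^2/b\qquad(a\ge0,\ b>0).\tag{3.7}$$
Since $\int\Delta_f(\pi-\omega\pi_1)\,dt\ge0$, equations (3.5) and (3.6) give
$$\omega(1-\mu)G_0(f)\le\int\big\{\Psi(f)(A^+_\pi-\omega\mu q_{k+2})-f(A_\pi-\omega\mu q_{k+2})\big\}\,dy .$$
By Lemma 3.3, the coefficient of $\Psi(f)$ is at least $A^+_\pi/2$, and that of $-f$ is nonnegative. So (3.7) yields
$$\omega G_0(f)\le4\int\frac{(A_\pi-A_\pi^+)^2}{A_\pi^+}\,dy.\tag{3.8}$$

Let $\nabla$ and $\nabla^2$ now denote the gradient and Laplacian in $\zeta$, for fixed $y$. We have $\nabla^2B^{N-1}=4(N-1)(\beta B^N-NB^{N+1})$. Integrating by parts twice,
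$$A_\pi-A_\pi^+=\frac{d_k}{4\beta(N-1)}\int B^{N-1}\,\nabla^2\{B^\alpha\pi(\lambda)\}\,d\zeta .$$
There are no boundary terms, because $\lambda$ is bounded for fixed $y$. Direct differentiation gives
$$\nabla B=-2B^{3/2}z,\qquad\nabla^2B=B^2(8\|z\|^2-2p),$$
$$\nabla\lambda=-2\sqrt B\,(t+\lambda z),\qquad\nabla^2\lambda=B\{2p+8t\cdot z+\lambda(8\|z\|^2-2p)\}.$$
As $\|z\|<1$, it follows that $|\nabla^2\{B^\alpha\pi\}|\le CB^{\alpha+1}\tilde\pi$. By the Cauchy–Schwarz inequality,
$$(A_\pi-A_\pi^+)^2\le\frac C{m^4}\Big(d_k\int B^{N+\alpha}\tilde\pi\,d\zeta\Big)^2\le\frac C{m^4}\,A^+_\pi\,d_k\int B^{N+\alpha-1}\frac{\tilde\pi^2}\pi\,d\zeta .$$
Divide by $A^+_\pi$ and integrate over $y$. The result is at most $Cm^{-4}E_k[B^{-1}]\int(\tilde\pi^2/\pi)\,dt$. Since $E_k[B^{-1}]=(N-1)/(\beta-1)\le C$, the lemma follows from (3.8). ∎

**Proof of the upper bound in Theorem 3.1.** *Case $p\le3$.* Take $\pi=(1+\lambda)^{-3}$. Then $\tilde\pi\le C\pi$, and we may take $\omega=cm^{-\alpha}$. Lemma 3.4 gives $G_0\le Cm^{\alpha-4}$.

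*Case $p=4$.* Take
$$\pi=(1+\lambda)^{-3}\ell^2,\qquad\ell=1+\ln\frac{1+\lambda}{\lambda+1/m}.$$
We have $|\ell'|\le(\lambda+1/m)^{-1}$, $|\ell''|\le(\lambda+1/m)^{-2}$ and $1\le\ell\le(1+\lambda)/(\lambda+1/m)$. Hence $\tilde\pi\le C\ell\,(1+\lambda)^{-2}(\lambda+1/m)^{-1}$, and
$$\int\frac{\tilde\pi^2}\pi\,dt\le C\int_0^\infty\frac{\lambda\,d\lambda}{(1+\lambda)(\lambda+1/m)^2}\le C\ln m .$$
Also $\pi/\pi_1\ge cm^{-2}\ell^2(1+\lambda)^N$. If $\lambda\le m^{-1/2}$, then $\ell\ge\frac12\ln m$. Otherwise $(1+\lambda)^N\ge\sqrt m/2$. So we may take $\omega=cm^{-2}\ln^2m$, and Lemma 3.4 gives $G_0\le Cm^{-2}/\ln m$.

*Case $p\ge5$.* By (3.1), (3.2) and (3.7),
$$G_0\le\int\frac{(q_k-q_{k+2})^2}{q_{k+2}}\,dy=\frac\alpha{N(\beta-1)}\le Cm^{-2}.\tag{3.9}$$

*Normal scale mixtures.* Inequality (3.9) holds for every $p$ and does not use $\Delta_f\ge0$. With Lemma 3.2 it gives the upper bound.

Stein's factor $\phi_S=\min\{1,(\beta/N)(1+W)\}$ improves the BAEE for all normal scale mixtures under both losses (Petropoulos and Kourouklis, 2005; Kourouklis, 2026, Example 2.1). Where $\phi_S<1$, (3.1) gives $q_k\le\phi_Sq_{k+2}$. So the integrand in (3.2) is at least
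$$\{\Psi(f)-f\Psi'(f)\}\,q_{k+2}\ge\tfrac12(1-\phi_S)^2q_{k+2}.$$
On the event $W\le\alpha/(2\beta)$ we have $1-\phi_S\ge\alpha/(2N)$. This event has probability at least $c$ under $q_{k+2}$. Hence $G(\phi_S)\ge cm^{-2}$. ∎

**Remark 3.1.** The upper bound remains true if the risk comparison is required only for spherical laws with smooth densities. The proof used $\Delta_f\ge0$ only through $\int\Delta_f(\pi-\omega\pi_1)\,dt\ge0$.

To obtain this inequality, give $R$ a smooth density on $[1,1+\epsilon]$, integrate (2.2) over $\theta/\sigma$ against $\pi-\omega\pi_1$, and let $\epsilon\to0$. Dominated convergence applies because $\pi(r^2\lambda)/\pi(\lambda)$ is bounded above and below for $1\le r\le2$. The same argument gives $\int\Delta_f\,\pi_1\,dt\ge0$.

## 4 Generalized Bayes estimators

Following Maruyama and Strawderman (2013), consider the power priors
$$\|\theta\|^{-2c}\,d\theta\,d\sigma/\sigma,\qquad0<c<\alpha.\tag{4.1}$$
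In this section $c$ is the exponent in (4.1), and $b=\beta+c$. Write $F_{i,j}(w)={}_2F_1(i,j;\alpha;-w)$. For $0<i<\alpha$,
$$F_{i,j}(w)=E(1+Yw)^{-j},\qquad Y\sim\mathrm{Beta}(i,\alpha-i).\tag{4.2}$$
Comparing power series gives
$$wF_{i,j}'+iF_{i,j}=iF_{i+1,j},\qquad wF_{i,j}'+jF_{i,j}=jF_{i,j+1},\qquad\mathcal DF_{i,j}=-ijF_{i+1,j+1}.\tag{4.3}$$
We also use Gauss's contiguous relation
$$(\alpha-i-1)F_{i,j}=\{\alpha-2i-2+(j-i-1)w\}F_{i+1,j}+(i+1)(1+w)F_{i+2,j}.\tag{4.4}$$

For any spherical density, integrating out $\sigma$ shows that the generalized Bayes estimator is $\phi_c\delta_0$, where
$$\phi_c=\frac{E\|y+Z/\chi_k\|^{-2c}}{E\|y+Z/\chi_{k+2}\|^{-2c}}=\frac{\beta F_{c,b}(W)}{bF_{c,b+1}(W)}=\frac\beta{\beta+h(W)},\qquad h=\frac{cF_{c+1,b}}{F_{c,b}} .$$
The expectations are over $Z$ and the chi variables. Under $L_2$ this is the estimator in Theorem 2.2 of Maruyama and Strawderman (2013).

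**Theorem 4.1.** *Consider either loss.*

*(i) Let $p\ge5$ and $k\ge3$, and suppose that $d=\alpha-2-2c>0$. Put $\kappa=\alpha-1-c$. If*
$$\frac{(c+1)(\beta-1)^2d}{b+1}>c\kappa\Big\{b+\frac{Nb^2(b+2)}{2\beta^3}\Big\},\tag{4.5}$$
*then $\phi_c\delta_0$ has strictly smaller risk than $\delta_0$ for every spherical law and every $(\theta,\sigma)$. There is $c_p>0$ such that these conditions hold for all $0<c\le c_p$ and all $m\ge3$.*

*(ii) Let $p\le4$ and fix $c\in(0,\alpha)$. For every sufficiently large $m$, there is a smooth spherical density under which $\phi_c\delta_0$ has larger risk than $\delta_0$ at some parameter point.*

**Proof.** (i) By (4.2), $h(w)$ is $\kappa$ times the mean of $Y/(1-Y)$ under the $\mathrm{Beta}(c,\alpha-c)$ law tilted by $(1+Yw)^{-b}$. These laws decrease in likelihood ratio order as $w$ grows. So $h$ is decreasing, and $0<h\le c$.

Apply $\mathcal D$ to $hF_{c,b}=cF_{c+1,b}$. Since $h'F_{c,b}'\ge0$, (4.3) gives
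$$-\frac{\mathcal Dh}h\ge(c+1)\frac{bF_{c+2,b+1}}{F_{c+1,b}}-\frac{cbF_{c+1,b+1}}{F_{c,b}}.\tag{4.6}$$
Put $s(w)=\{d+(\beta-1)w\}^{-1}$. Dropping the last term of (4.4), with $(i,j)=(c,b)$, gives $h\le c\kappa s$. As $F_{c+1,b+1}\le F_{c+1,b}$, the subtracted term in (4.6) is at most $bc\kappa s$.

For the other term, the first two relations in (4.3) give
$$bF_{c+1,b+1}=(\beta-1)F_{c+1,b}+(c+1)F_{c+2,b}\ge(\beta-1)F_{c+1,b}.$$
Since $F_{c+2,b+1}$ is decreasing, (4.3) also gives $F_{c+3,b+1}\le F_{c+2,b+1}$. Then (4.4), with $(i,j)=(c+1,b+1)$, yields
$$\frac{F_{c+2,b+1}}{F_{c+1,b+1}}\ge\frac{\alpha-c-2}{\alpha-c-2+(b+1)w}\ge\frac{\beta-1}{b+1}\,d\,s .$$
Therefore
$$-\mathcal Dh\ge Mhs,\qquad M=\frac{(c+1)(\beta-1)^2d}{b+1}-bc\kappa,$$
and $M>0$ by (4.5).

The function $f$ is $h/(\beta+h)$ under $L_1$ and $\ln(1+h/\beta)$ under $L_2$. Both are concave in $h$, are at most $h/\beta$, and have slope at least $\beta/b^2$ on $[0,c]$. Hence
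$$-\mathcal Df\ge\frac{\beta M}{b^2}\,hs,\qquad f^2\le\frac{c\kappa}{\beta^2}\,hs .$$
By (4.3), $wh'/h\ge wF'_{c+1,b}/F_{c+1,b}\ge-(c+1)$. So $w^{c+2}hs$ is nondecreasing. The boundedness conditions of Lemma 2.3 follow from (4.2). That lemma, with $j=c+2$, gives
$$\Delta_f\ge\Big\{\frac{\beta M}{Nb^2(b+2)}-\frac{c\kappa}{2\beta^2}\Big\}E_{k+2}[hs].$$
This is positive by (4.5), and Lemma 2.1 applies.

Finally, let $\beta\ge3/2$ and $c\le1/8$. Then $d\ge1/4$, and the left side of (4.5) is at least a positive constant times $\beta$. The right side is at most $C(p)\,c\beta$. This gives $c_p$.

(ii) By (4.2) and (4.3), $h=c+wF'_{c,b}/F_{c,b}\ge c-bw$. So $h\ge c/2$ on the event $W\le c/(2b)$, whose probability under $q_{k+2}$ stays away from zero. It follows that $\liminf m^2I(f)>0$.

Suppose that, for infinitely many $m$, the estimator is nowhere worse than $\delta_0$ for all smooth spherical densities. For these $m$, (3.6), Theorem 3.1 and Remark 3.1 give
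$$I(f)\le\frac{1-\mu}\mu\,G_0(f)=O(r_p(m))=o(m^{-2}).$$
This is a contradiction. ∎

**Corollary 4.2.** *Under either loss, there is a prior (4.1) whose generalized Bayes estimator dominates the BAEE for all spherical densities and all $m\ge3$ if and only if $p\ge5$.*

## 5 Estimation of $\sigma_1^2$

We return to model (1.1). Let $k_1,k_2,k_{12}$ be the values of $k$ for $m=m_1$, $m_2$ and $m_1+m_2$. The BAEEs and the pooled estimator are
$$\delta_{0i}=\gamma S_i/k_i,\qquad\delta_P=\gamma(S_1+S_2)/k_{12}.$$
The order restricted estimators of Bajpai and Patra (2026, Corollaries 2.3 and 3.3) are
$$\delta_{11}=\min\{\delta_{01},\delta_P\},\qquad\delta_{21}=\max\{\delta_{02},\delta_P\}.$$

The usual conditional argument for these estimators needs only spherical symmetry. Put $\tilde S=S_1/\sigma_1^2+S_2/\sigma_2^2$ and $D=\gamma\tilde S/k_{12}$. Condition on the direction of $(U_1/\sigma_1,U_2/\sigma_2)$, which is independent of $(X_1,\tilde S)$. Then $\delta_{0i}/\sigma_i^2$ and $\delta_P/\sigma_i^2$ are fixed multiples of $D$.

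The expected loss of $xD$ is strictly convex in $x$, with minimum at $x=1$. The multiple for $\delta_P$ is at least $1$ when $i=1$ and at most $1$ when $i=2$. So $\delta_{i1}$ dominates $\delta_{0i}$ for every spherical law. We now use the means to improve both estimators further.

**Theorem 5.1.** *Let $\phi=\Psi'(f)$ be a factor from Theorem 2.4 for $(p,m)=(p_1,m_1+m_2)$. Under the corresponding loss, the estimator*
$$\delta_1^*=\begin{cases}\phi\Big(\dfrac{\|X_1\|^2}{S_1+S_2}\Big)\,\delta_P,&\text{if }\delta_P<\delta_{01},\\[2mm]\delta_{01},&\text{otherwise},\end{cases}$$
*has strictly smaller risk than $\delta_{11}$ for every spherical law, all $\theta_1,\theta_2$, and all $\sigma_1\le\sigma_2$.*

**Proof.** Condition as above. The event $\delta_P<\delta_{01}$ has positive probability and is determined by the direction. On it, $\delta_P/\sigma_1^2=xD$ with a fixed $x\ge1$. The argument of $\phi$ is $\tilde W/x$, where $\tilde W=\|X_1\|^2/(\sigma_1^2\tilde S)$.

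Write $f=f(\tilde W)$ and $f_x=f(\tilde W/x)$. Since $f(w)$ decreases and $wf(w)$ increases, $f\le f_x\le xf$. By (2.1), the reductions in loss under $L_1$ and $L_2$ satisfy
$$2\{x^2D^2\Psi(f_x)-xDf_x\}\ge2x^2\{D^2\Psi(f)-Df\},$$
$$xD\Psi(f_x)-f_x\ge x\{D\Psi(f)-f\}.$$
The pair $(X_1/\sigma_1,\tilde S)$ follows model (1.2) with $\sigma=1$. By Theorem 2.4, the right sides have positive conditional expectation. ∎

## 6 Estimation of $\sigma_2^2$

For the larger variance, the order restriction raises the estimate and the mean lowers it. The two corrections can be added.

**Theorem 6.1.** *Let $\phi$ be a factor from Theorem 2.4 or Theorem 4.1(i) for $(p,m)=(p_2,m_2)$. Under the corresponding loss, the estimator*
$$\delta_2^*=\delta_{21}-\Big\{1-\phi\Big(\frac{\|X_2\|^2}{S_2}\Big)\Big\}\,\delta_{02}$$
*has strictly smaller risk than $\delta_{21}$ for every spherical law and every parameter point. Its improvement over $\delta_{02}$ is at least the sum of the improvements of $\delta_{21}$ and $\phi\delta_{02}$.*

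**Proof.** Both losses are convex in the estimate. So for $e=(1-\phi)\delta_{02}\ge0$, the difference $L(x,\sigma_2^2)-L(x-e,\sigma_2^2)$ is nondecreasing in $x>e$. Since $\delta_{21}\ge\delta_{02}>e$,
$$L(\delta_{21},\sigma_2^2)-L(\delta_2^*,\sigma_2^2)\ge L(\delta_{02},\sigma_2^2)-L(\phi\delta_{02},\sigma_2^2).$$
Taking expectations proves both statements. ∎

**Remark 6.1.** The estimators in Corollary 3.6 of Bajpai and Patra (2026) use $X_2$ to raise the estimate. On an event of fixed positive probability they grow like $\|X_2\|^2$. Their risks are therefore unbounded in $\theta_2$, and they do not dominate the BAEE. Theorem 6.1 gives a valid improvement based on the same statistics.

## 7 Application to the multivariate $t$ distribution and the linear model

For multivariate $t$ errors with $\nu$ degrees of freedom, $E\varepsilon^2=\nu/(\nu-2)$ and $E\varepsilon^4=3\nu^2/\{(\nu-2)(\nu-4)\}$. Thus Theorems 5.1 and 6.1 apply with

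(i) $\gamma=(\nu-4)/\nu$ under $L_1$, for $\nu>4$;

(ii) $\gamma=(\nu-2)/\nu$ under $L_2$, for $\nu>2$.

The same factors serve for laws that are not normal mixtures, such as the uniform distribution on a ball.

Next consider a full rank linear model with an intercept, $p$ regressors and $m\ge1$ residual degrees of freedom. Let the errors have a spherical law with variance $\sigma^2$. Let SSE and SST be the residual and the centred total sums of squares, so that $1+W=\mathrm{SST}/\mathrm{SSE}$. By Theorem 2.4, the estimator
$$\exp\Big\{-\frac p{64m(p+m)}\Big(\frac{\mathrm{SSE}}{\mathrm{SST}}\Big)^{1/8}\Big\}\,\frac{\mathrm{SSE}}m$$
has strictly smaller entropy risk than the residual mean square. It requires no knowledge of which spherical law holds.

## 8 Conclusions

Under the squared error and entropy losses, one factor improves the BAEE of a variance for all spherical laws with finite risk, in every dimension. Such factors also improve the order restricted estimators of two ordered variances.

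For fixed $p$ and large $m$, the gain (1.3) can keep its normal-theory order exactly when $p\ge5$. These are also the dimensions in which a single power prior gives domination for all spherical densities and all $m\ge3$. We have determined the order of the largest gain but not its leading constant, and we do not claim that the proposed estimators are admissible.
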